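# COSMO: Near-Optimal Regret for Quantum Sparse Linear Bandits via Coherently Smoothed Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed exploration adds a random perturbation to each action. A quantum learner can leave some of the perturbation's random bits in superposition, which changes neither the law of the action nor the expected regret of a query. We ask what $b$ such *coherent bits* are worth, and answer this for every $b$.

For an $s$-sparse parameter in $\mathbb R^d$, on action sets of the form "convex set plus a cube of fixed width", the minimax regret over $Q$ queries is

$$\widetilde\Theta\left(s+s^{3/2}\left(\sqrt{\frac{\log d}{b}}+\frac{\log d}{b}\right)\right)$$

once $Q$ exceeds a polynomial in $s$ and $\log d$. The tilde hides powers of $\log s$, $\log\log d$ and $\log Q$. Without sparsity, the minimax regret over all convex action sets is $\widetilde\Theta(d+d^{3/2}/\sqrt b)$. The lower bounds allow arbitrary adaptivity and quantum memory, and the upper bounds need no restricted eigenvalue assumption.

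The usual model of classically selected actions has the rates of $b=1$. There we obtain $\widetilde\Theta(s^{3/2})$ on the hypercube, independently of $d$. For bounded rewards, this closes the gap between $\Omega(s)$ and $\widetilde{\mathcal O}(s^2\log d)$.

## 1 Introduction

In a quantum linear bandit, playing an action $x$ gives one call to a unitary that encodes a reward with mean $x^\top\theta^\star$. Regret polylogarithmic in the query budget is then possible [Wan et al., 2023]. For general action sets the optimal dimension dependence is $d^{3/2}$ [Liu et al., 2026a,b; see also Senge, 2026].

For sparse parameters, Hu [2026] proposed Q-SOFUL. In each epoch it perturbs a base action by a truncated Gaussian vector and estimates the mean reward of the result. Its stated regret is $\widetilde{\mathcal O}(s\kappa^{-2}\sqrt{\log d}\,\log Q)$, conditional on a restricted eigenvalue constant $\kappa$. Hu et al. [2026] later proved an unconditional bound of $\widetilde{\mathcal O}(s^2\log d)$ on the hypercube. They also proved a lower bound of $\Omega(s)$ for learners that keep no quantum memory between estimation stages.

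Q-SOFUL treats its two sources of randomness differently. The reward noise stays in superposition throughout an epoch, but the perturbation is sampled beforehand. An epoch therefore reveals only one linear functional of $\theta^\star$, however long it lasts. We ask:

> *What does the learner gain if $b$ bits of the perturbation's random seed also stay in superposition?*

Superposed actions have been studied for best-arm identification [Wang et al., 2021], including under a limit on the number of arms per query [Wang et al., 2025]. Li and Zhang [2022] allow them in convex bandits, but charge regret to a separately reported point. We charge for the actions actually queried. To our knowledge, the resulting trade-off has not been studied for linear rewards. Our results are as follows.

- **Sparse parameters.** Our algorithm COSMO (COherent SMOothing) attains the rate in the abstract on every action set formed by adding a cube to a convex set (Theorem 1).
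- **Arbitrary geometry.** Without sparsity, $b\le d$ coherent bits improve the worst-case regret by a factor of $\sqrt b$, up to logarithms. With $d$ bits, every compact action set admits regret $\widetilde{\mathcal O}(d)$ (Theorem 2).
- **Optimality.** Both rates are tight up to logarithmic factors for every $b$ (Theorem 3). The main new ingredient is an inequality that bounds how fast one coordinate can be learned by the information about it stored in the seed's coherence. All coordinates must share the $b$ available bits.

Reading several directions from one phase is the idea behind quantum gradient estimation [Jordan, 2005; Gilyén et al., 2019a]. Other borrowed tools are credited where they are used.

## 2 Preliminaries and problem setup

### 2.1 Linear bandits with smoothed action sets

The action set $\mathcal A\subset\mathbb R^d$ is compact. The reward of $x\in\mathcal A$ lies in $[-1,1]$ and has mean $x^\top\theta^\star$. We write $\mathrm{Gap}(x)=\max_{x'\in\mathcal A}(x'-x)^\top\theta^\star$.

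In the sparse problem, $\theta^\star$ has at most $s$ nonzero entries, where $s\le d$ is known. For $\gamma\in(0,1]$, we call $\mathcal A$ **$\gamma$-smoothed** if

$$\mathcal A=\mathcal A'+[-\gamma,\gamma]^d,\qquad \mathcal A'\subseteq[-(1-\gamma),1-\gamma]^d\ \text{ convex and compact}.$$

These are the sets of actions that Q-SOFUL can play, with safe set $\mathcal A'$ and truncation level $\gamma$. The hypercube is the case $\gamma=1$.

### 2.2 Oracle model

Each action has a unitary $O_x$, on a common finite register, with $O_x|0\rangle=\sum_\omega\sqrt{P_x(\omega)}\,|\omega\rangle|y_x(\omega)\rangle$. Here $y_x$ is the reward.

**Assumption 1** ($b$-coherent queries). *For each query, the learner uses its classical record to choose a menu $(x_z)_{z\in\{0,1\}^b}$ of actions. It applies*

$$\sum_z|z\rangle\langle z|\otimes O_{x_z}$$

*or its inverse, possibly controlled on one further qubit. Between queries it may use private randomness, and may apply any operations and finite-outcome measurements to a quantum memory of any finite size.*

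We call the register holding $z$ the *seed*. The case $b=0$ is the model of Wan et al. [2023] with controlled queries. Larger $b$ is a stronger form of access. It is available, for example, when rewards come from a reversible simulator that takes the action as input.

### 2.3 Query regret

Let $p_t(z)$ be the probability, given the classical record, of finding the seed in state $z$ just before query $t$. The regret is

$$R(Q)=\sum_{t=1}^Q\sum_zp_t(z)\,\mathrm{Gap}(x_{t,z}).$$

A controlled query is charged in full.

**Remark 1.** *Our upper bounds hold even if each query is charged the largest gap in its menu. A two-entry menu can be simulated by two controlled queries to classically selected actions. Hence all our results for $b=1$ also hold for $b=0$, and we assume $b\ge1$ from now on.*

### 2.4 Notation

The failure probability is $\delta\in(0,1)$. Logarithms are natural unless marked, and $c,C$ denote universal positive constants. We set

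$$L=\lceil\log_2(2d)\rceil,\qquad \Lambda=\log\frac{4sL\log_2(4Q)}{\delta},\qquad \Phi=s+s^{3/2}\left(\sqrt{\frac Lb}+\frac Lb\right).$$

The algorithm has $k_{\max}=\lceil\log_2(2sQ)\rceil$ levels. Each subroutine call may fail with probability $\delta'=\delta/(3k_{\max})$, so $\log(2/\delta')=\mathcal O(\Lambda)$. For $U\subseteq[d]$, the vector $v_U$ agrees with $v$ on $U$ and is zero elsewhere. Vectors in $[-1,1]^U$ are extended by zero.

## 3 The COSMO algorithm

Proofs for this section are in Appendix A.

### 3.1 Coherently smoothed epochs

An *epoch* with perturbations $(\xi_z)$ and duration $\tau$ prepares the state

$$2^{-b/2}\sum_z e^{i\tau\,\xi_z^\top\theta^\star}|z\rangle$$

and measures it in a basis of the learner's choice.

**Lemma 1** (Cost of an epoch). *Suppose $\xi_z=(x_z^+-x_z^-)/2$ with $x_z^\pm\in\mathcal A$, and let $\eta\in(0,1/2]$. The epoch can be simulated to total variation error $\eta$ with $\mathcal O(\tau+\log(1/\eta))$ queries to the menus $(x_z^+)$ and $(x_z^-)$.*

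*If the $x_z^\pm$ lie only in the convex hull of a set $\mathcal A_0\subseteq\mathcal A$, the same holds with menus in $\mathcal A_0$ and $\lceil\log_2(d+1)\rceil$ additional seed bits.*

**Lemma 2** (Two readouts).

*(a) Sine readout. If $\xi_z=\sum_{l=1}^b(-1)^{z_l}v_l$, an epoch can return independent signs $y_l\in\{\pm1\}$ with $\mathbb E y_l=\sin(2\tau v_l^\top\theta^\star)$.*

*(b) Parity readout. Fix $h_j\in\mathbb F_2^b$ for $j\in U$. Let $\xi_z\in\{\pm1\}^U$ have entries $\zeta_j(-1)^{h_j\cdot z}$, where the $\zeta_j$ are fresh uniform signs. An epoch can return a sample of $\sum_{j\in F}h_j$, where $F$ contains each $j\in U$ independently with probability $\sin^2(\tau\theta^\star_j)$.*

### 3.2 Gaussian smoothing with coherent signs

Draw independent Gaussian vectors $g_1,\dots,g_b$ with a common law, and perturb by a multiple of

$$G_z=b^{-1/2}\sum_{l=1}^b(-1)^{z_l}g_l .$$

For every $z$, the vector $G_z$ has the law of $g_1$, so this is ordinary Gaussian smoothing. With $z$ in superposition, an epoch that is $\sqrt b$ times longer returns $b$ informative signs instead of one. This is the source of the $\sqrt b$ gain. The covariance is fitted to the action set using the $MM^*$ estimate of convex geometry.

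**Lemma 3** (ESTIMATE). *Let $K\subset\mathbb R^d$ be compact, convex and origin-symmetric, of dimension at most $n$. Put $\|v\|_*=\max_{\xi\in K}\xi^\top v$, and suppose $\|\theta^\star\|_*\le9\alpha$. There is a procedure that, with probability at least $1-\delta'$, returns $\hat\theta\in\operatorname{span}K$ with $\|\hat\theta-\theta^\star\|_*\le\alpha$. It uses $\mathcal O(n\log(2n)\log(2/\delta'))$ epochs with perturbations in $K$, of total duration*

$$\mathcal O\left(\alpha^{-1}\big(n+n^{3/2}b^{-1/2}\big)\log^{3/2}(2n)\log(2/\delta')\right).$$

### 3.3 Finding large coordinates

The random set $F$ in the parity readout lies inside the support of $\theta^\star$. If $h_j$ encodes the index $j$, the readout therefore names nonzero coordinates. This combines Fourier sampling [Bernstein and Vazirani, 1997; Atıcı and Servedio, 2007] with the hashing and index-splitting of sparse recovery [Gilbert et al., 2017].

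**Lemma 4** (DETECT). *Suppose $\theta^\star$ is $s$-sparse and $|\theta^\star_j|\le2\varepsilon$ for $j\in U$. There is a procedure that, with probability at least $1-\delta'$, returns a subset of $U\cap\operatorname{supp}\theta^\star$, with correct signs, containing every $j\in U$ with $|\theta^\star_j|>\varepsilon$. It uses $\mathcal O(\Lambda^2\Phi)$ epochs with perturbations in $[-1,1]^U$, of total duration $\mathcal O(\Lambda^2\Phi/(s\varepsilon))$.*

### 3.4 Algorithm 1

Once the sign of a coordinate is known, the cube component is frozen there, as in Lattimore et al. [2015] and Hu et al. [2026]. On the remaining coordinates, the cube component supplies the perturbations for DETECT. It also cancels those coordinates exactly during ESTIMATE, which then runs in dimension at most $s$.

**Algorithm 1** COSMO

Initialize $S=\emptyset$, the sign vector $\sigma=0$, and $\mathcal B_1=\mathcal A'$. Write $U=[d]\setminus S$, and stop whenever the budget runs out. For $k=1,\dots,k_{\max}$, set $\varepsilon=2^{-k}/\gamma$ and do the following.

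1. Fix $u\in\mathcal B_k$ and run DETECT on $U$. Realize a perturbation $\xi$ by the actions
$$x^\pm=u+\gamma(\sigma\pm\xi).$$
Add the returned coordinates to $S$ and record their signs in $\sigma$.
2. Run ESTIMATE with $K=\{v_S:v\in(\mathcal B_k-\mathcal B_k)/2\}$ and $\alpha=s\varepsilon$. To realize $v_S$, choose $u$ with $u\pm v\in\mathcal B_k$ and use
$$x^\pm=(u\pm\gamma v)+\gamma(\sigma\mp v_U).$$
3. Set $\mathcal B_{k+1}=\{u\in\mathcal B_k:\max_{u'\in\mathcal B_k}(u'-u)^\top\hat\theta\le4s\varepsilon\}$.

In steps 1 and 2, $(x^+-x^-)/2$ is $\gamma$ times the required perturbation, so all durations are multiplied by $1/\gamma$. After the last level, play $u+\gamma\sigma$ for any surviving $u$.

## 4 Performance analysis

### 4.1 Regret upper bounds

**Theorem 1** (Sparse parameters). *On every $\gamma$-smoothed action set and for every $s$-sparse $\theta^\star$, with probability at least $1-\delta$, COSMO satisfies*

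$$R(Q)\le C\gamma^{-1}\,\Phi\,\Lambda^3\log(2Q).$$

**Theorem 2** (Arbitrary action sets). *Let $\mathcal A$ be compact, and suppose that $\mathcal A$ is convex or $b\ge2\lceil\log_2(d+1)\rceil$. There is a $b$-coherent learner that, for every $\theta^\star$ and with probability at least $1-\delta$, satisfies*

$$R(Q)\le C\left(d+\frac{d^{3/2}}{\sqrt b}\right)\Lambda^3\log(2Q),$$

*where $\Lambda$ is evaluated at $s=d$.*

Both theorems are proved in Appendix B.

### 4.2 Matching lower bound

Define

$$m=2\lfloor d/s\rfloor,\qquad \omega=\min\{b,\log m\}+\log(2+s/b),\qquad \Gamma=s+\frac{s^{3/2}\log m}{\sqrt{b\,\omega}}.$$

**Theorem 3** (Lower bound). *For all $s\le d$ and $\gamma\in(0,1/2]$, there is a $\gamma$-smoothed action set with the following property. For every $b\ge1$, every $Q\ge\Gamma^{3/2}$ and every $b$-coherent learner, some $s$-sparse instance satisfies*

$$\mathbb P\big(R(Q)\ge c\,\Gamma\big)\ge1/40.$$

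*When $s=d$, this action set is the hypercube.*

We have $\log m\le L\le C\log m\log(2s)$ and $\omega\le C\min\{b,L\}\log(2s)$. Hence

$$c\,\Phi/\log^{3/2}(2s)\le\Gamma\le\Phi,$$

so Theorem 3 matches Theorem 1 up to logarithmic factors for fixed $\gamma\le1/2$. At $s=d$ we have $\Gamma\asymp d+d^{3/2}/\sqrt{b\log(2+d/b)}$, which likewise matches Theorem 2.

*Proof sketch.* The full proof is in Appendix C.

**Step 1 (Prior).** Place one random signed coordinate in each of $s$ blocks. A query is then generated, up to a negligible error, by a sum of $s$ commuting Hamiltonians.

**Step 2 (One block).** A query does not change the state obtained by measuring the query register. Running one block's Hamiltonian backwards can therefore destroy only the information about that block that is stored in coherence. A second-difference bound for entropy turns this into an upper bound on the rate of learning.

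**Step 3 (Sharing the seed).** Reveal the blocks in random order. The coherence terms from Step 2 telescope, and their sum is at most $b+2$ bits.

**Step 4 (Regret).** Within $Q$ queries the learner acquires only a small fraction of the $s\log m$ nats in the prior. Every query then has an expected gap comparable to the optimal reward. □

## 5 Consequences and limitations

For fixed $\gamma\le1/2$, Theorems 1 and 3 give the following minimax rates over smoothed action sets.

| Coherent bits | Regret, up to powers of $\log s$, $\log\log d$, $\log Q$ |
|---|---|
| $b=0$ | $s^{3/2}\log d$ |
| $1\le b\le\log d$ | $s^{3/2}(\log d)/b$ |
| $\log d\le b\le s\log d$ | $s^{3/2}\sqrt{(\log d)/b}$ |
| $b\ge s\log d$ | $s$ |

Up to these factors, the rate $s\sqrt{\log d}$ sought by Q-SOFUL is attainable exactly when $b\gtrsim s+\sqrt{s\log d}$.

**Remark 2.** *The lower bound does not contradict the conditional statement of Hu [2026], because $\kappa$ is necessarily tiny there. Some unit vector on a support of size $s$ is orthogonal to the last $s-1$ actions. Since Q-SOFUL's weights double in every epoch, $\kappa^2\le s2^{2-s}$.*

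On the hypercube, optimal play does not require locating the support, and the dependence on $d$ disappears.

**Corollary 1** (Hypercube). *Let $\mathcal A=[-1,1]^d$ and $\Lambda_0=\log(4s\log_2(4Q)/\delta)$. With probability at least $1-\delta$, a $b$-coherent learner can achieve*

$$R(Q)\le C\big(s+s^{3/2}/\sqrt b\big)\Lambda_0^4\log(2Q).$$

*For $Q\ge Cs^{9/4}$, every $b$-coherent learner has worst-case expected regret at least $c\big(s+s^{3/2}/\sqrt{b\log(2+s/b)}\big)$.*

Take $b=1$ and $\delta=1/(2Q)$, and apply Remark 1. The minimax expected regret with classically selected actions is then $\widetilde\Theta(s^{3/2})$. This closes the hypercube gap of Hu et al. [2026] for bounded rewards; their upper bound also covers rewards of bounded variance.

We do not determine the optimal dependence on $\gamma$ or the exact logarithmic factors. In particular, for $b=0$ and no sparsity, the lower bound of Liu et al. [2026b] on a spherical cap has better logarithmic factors than ours. Our results concern queries and regret. We make no claim about running time and report no experiments.

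## A Epochs and subroutines

### A.1 Proof of Lemma 1

Let $O$ be a menu query. Let $W$ act on the reward and one ancilla by $|y\rangle|0\rangle\mapsto|y\rangle(y|0\rangle+\sqrt{1-y^2}\,|1\rangle)$. The block of $O^\dagger WO$ in which all registers except the seed are zero is $\operatorname{diag}(x_z^\top\theta^\star)$.

We use the following theorem [Low and Chuang, 2019; Gilyén et al., 2019b]. If a unitary has a Hermitian block $H$, then $\mathcal O(|t|+\log(1/\eta'))$ controlled calls to it and its inverse implement a unitary whose corresponding block is within $\eta'$ of $e^{itH}$ in operator norm. The output state is then within $\sqrt{2\eta'}$ of the ideal state. Apply this with $\eta'=\eta^2/8$, to the first menu with $t=\tau/2$ and to the second with $t=-\tau/2$.

For the last claim, Carathéodory's theorem gives $x_z=\sum_{l=0}^d\lambda_{z,l}x_{z,l}$ as a convex combination of points of $\mathcal A_0$. Conjugate the unitary for the enlarged menu by a preparation of $\sum_l\sqrt{\lambda_{z,l}}\,|l\rangle$, controlled on $z$. The resulting block is again $\operatorname{diag}(x_z^\top\theta^\star)$. □

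### A.2 Proof of Lemma 2

(a) The seed is in a product state. Qubit $l$ is $(e^{i\phi}|0\rangle+e^{-i\phi}|1\rangle)/\sqrt2$ with $\phi=\tau v_l^\top\theta^\star$. Measuring the Pauli observable $-Y$ gives a sign with mean $\sin2\phi$.

(b) The phase equals $\prod_{j\in U}\big(\cos(\tau\theta_j^\star)+i\zeta_j(-1)^{h_j\cdot z}\sin(\tau\theta_j^\star)\big)$. After Hadamard gates, the amplitude of outcome $y$ is

$$\sum_{F\subseteq U:\ \sum_{j\in F}h_j=y}\ \prod_{j\in F}i\zeta_j\sin(\tau\theta_j^\star)\prod_{j\in U\setminus F}\cos(\tau\theta_j^\star).$$

Averaging its squared modulus over $\zeta$ removes all cross terms and leaves the stated law. □

### A.3 Proof of Lemma 3

**Step 0: Coordinates.** We may assume $\dim K=n\ge1$ and $b\le n$. Work in $\operatorname{span}K$, and let $\theta$ be the projection of $\theta^\star$ onto it. Write $\|\cdot\|_K$ for the norm with unit ball $K$, and $g$ for a standard Gaussian vector.

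The $MM^*$ estimate [Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3] states that every origin-symmetric convex body in $\mathbb R^n$ has an invertible linear image for which

$$\mathbb E\|g\|_K\cdot\mathbb E\|g\|_*\le Cn\log(2n).$$

Pass to that image, transforming $\theta$ by the inverse transpose. Rescale so that $\mathbb E\|g\|_*=\sqrt n$ and $\ell:=\mathbb E\|g\|_K\le C\sqrt n\log(2n)$. For every $v$,

$$\sqrt{2/\pi}\,\|v\|_2=\mathbb E|g^\top v|\le\ell\,\|v\|_*. \tag{1}$$

By duality, $\|\cdot\|_K$ is $\sqrt{\pi/2}\,\ell$-Lipschitz. Gaussian concentration therefore gives

$$\mathbb P\big(\|g\|_K>(1+r)\ell\big)\le e^{-r^2/\pi}. \tag{2}$$

Define $\|v\|_\circ=\|v\|_2+\|v\|_*$. Then $\mathbb E\|g\|_\circ\le2\sqrt n$, and (1) gives $\|\theta\|_\circ\le9\alpha(1+2\ell)$.

**Step 1: Collecting signs.** Suppose we know $\bar\theta$ such that $\Delta=\theta-\bar\theta$ satisfies $\|\Delta\|_\circ\le\rho$. Set $t=1/(4\rho)$ and $M=C_1\ell\sqrt{\log(2n)}$. Run $\lceil C_0n/b\rceil$ independent epochs of duration $\tau=tM\sqrt b/2$.

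In each epoch, form $G_z$ as in Section 3.2 from fresh standard Gaussians. Take $\xi_z=G_z/M$ if this lies in $K$, and $\xi_z=0$ otherwise. Undo the known phase $\tau\xi_z^\top\bar\theta$ and use the sine readout.

Without truncation, this yields $N\ge C_0n$ independent pairs $(g_l,y_l)$ with $\mathbb E[y_l\mid g_l]=\sin(tg_l^\top\Delta)$. Truncating a fraction $f$ of the seeds moves the state by at most $2\sqrt f$, and $\mathbb Ef=\mathbb P(\|g\|_K>M)$. By (2) and Jensen's inequality, the total variation error over all these epochs is at most $1/20$ when $C_1$ is large enough in terms of $C_0$.

**Step 2: Halving the error.** Use the linear one-bit estimator $\hat\Delta=(tN)^{-1}\sum_ly_lg_l$ [cf. Plan and Vershynin, 2013]. In the untruncated experiment, Gaussian integration by parts gives

$$\mathbb E\hat\Delta=e^{-t^2\|\Delta\|_2^2/2}\Delta,\qquad\text{so}\qquad\|\mathbb E\hat\Delta-\Delta\|_\circ\le\rho/32.$$

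Symmetrize with independent uniform signs, which absorb the $y_l$. This gives

$$\mathbb E\|\hat\Delta-\mathbb E\hat\Delta\|_\circ\le\frac{2}{t\sqrt N}\,\mathbb E\|g\|_\circ\le\frac{16\rho}{\sqrt{C_0}}.$$

For large $C_0$, Markov's inequality gives $\|\hat\Delta-\Delta\|_\circ\le\rho/6$ with probability at least $4/5$. With truncation, the probability is at least $3/4$.

Repeat this $\mathcal O(\log(2/\delta''))$ times, and select an estimate within $\rho/3$ of more than half of all the estimates [Nemirovski and Yudin, 1983]. Except with probability $\delta''$, a majority of the estimates are within $\rho/6$ of $\Delta$. In that case a selection exists, and any selection is within $\rho/2$ of $\Delta$.

**Step 3: Summation.** Start from $\bar\theta=0$ and $\rho=2^J\alpha$, where $J=\lceil\log_2(9(1+2\ell))\rceil=\mathcal O(\log(2n))$. Halve $J$ times, using $\delta''=2^{-j}\delta'$ when $\rho=2^j\alpha$. The failure probabilities sum to at most $\delta'$. The total duration is

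$$\sum_{j=1}^J\mathcal O\left(\big(j+\log(2/\delta')\big)\,\frac nb\cdot\frac{M\sqrt b}{2^j\alpha}\right)=\mathcal O\left(\frac{nM\log(2/\delta')}{\alpha\sqrt b}\right),$$

which is the stated bound.

It remains to count epochs. The count above is $\mathcal O((n/b)J(J+\log(2/\delta')))$. This is the stated bound when $\delta'\le1/(2n)$. For larger $\delta'$, use $\delta''=\delta'/(2j^2)$ and $N\ge C_0n$ as before, but note that no repetition is needed to reach confidence $1-e^{-cn}$ in the untruncated experiment. Indeed, symmetrization applies equally to exponential moments, so for $\lambda\geq 0$,

$$\mathbb E\exp\big(\lambda\|\hat\Delta-\mathbb E\hat\Delta\|_\circ\big)\le\mathbb E\exp\big(8\lambda\rho\|g\|_\circ/\sqrt N\big).$$

We use this only for the Euclidean part of the norm, where it gives $\|\hat\Delta-\Delta\|_2\le\rho/6$ except with probability $e^{-C_2n}$, for any prescribed $C_2$ once $C_0$ is large.

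So for $\delta'>1/(2n)$ we proceed as follows. Run the $J$ steps once each, without repetition, increasing $C_1$ so that the total truncation error is at most $1/20$. With probability at least $19/20$, the Euclidean error is at most $\rho$ at the start of every step. While this holds, the bias and fluctuation bounds of Step 2 give $\mathbb E\|\Delta_{\rm new}\|_*\le\|\Delta\|_*/32+16\rho/\sqrt{C_0}$. Stop the process if the Euclidean condition fails, and sum this recursion, continuing for a constant number of extra halvings. Markov's inequality then gives a final error $\|\Delta\|_*\le\alpha/3$ with probability at least $3/4$ overall. Finally, repeat the whole run $\mathcal O(\log(2/\delta'))$ times and apply the same selection rule in $\|\cdot\|_*$, with radius $2\alpha/3$. This uses $\mathcal O((n/b)J\log(2/\delta'))$ epochs and the same total duration. □

### A.4 Proof of Lemma 4

Call $j\in U$ *heavy* if $|\theta_j^\star|>\varepsilon$.

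**Step 1: A sign test.** Let $J\subseteq U$ be split into at most $b$ groups, each containing at most $\nu\ge1$ nonzero coordinates. In each epoch draw fresh uniform signs $\zeta_j$, and let $v_l=\sum_{j\text{ in group }l}\zeta_je_j$. Use the sine readout with $2\tau=t:=1/(2\varepsilon\sqrt\nu)$. For $j$ in group $l$,

$$\mathbb E[\zeta_jy_l]=\sin(t\theta_j^\star)\prod_{j'\ne j\text{ in group }l}\cos(t\theta_{j'}^\star).$$

Since $|t\theta^\star_{j'}|\le\nu^{-1/2}$, the product is at least $1/2$. The expectation therefore has the sign of $\theta_j^\star$ and vanishes when $\theta_j^\star=0$. For heavy $j$, its magnitude is at least $1/(5\sqrt\nu)$, because $\sin x\ge0.8x$ on $[0,1]$.

By Hoeffding's inequality, $\mathcal O(\nu\log(4|J|/\delta'))$ epochs estimate all these expectations with error below $1/(10\sqrt\nu)$, except with probability $\delta'/2$. Return each $j$ whose empirical mean has magnitude at least $1/(10\sqrt\nu)$, together with that mean's sign. This returns all heavy members of $J$, only nonzero coordinates, and only correct signs. The total duration is $\mathcal O(\varepsilon^{-1}\sqrt\nu\log(4|J|/\delta'))$.

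**Step 2: Small $b$.** Put $r=\lceil\log_2s\rceil+11$. If $b<2r$, apply Step 1 with $J=U$, one group and $\nu=s$. This takes $\mathcal O(sL\Lambda)$ epochs of total duration $\mathcal O(\sqrt sL\Lambda/\varepsilon)$. The lemma follows because $b=\mathcal O(\Lambda)$ and $\Phi\ge s^{3/2}L/b$.

**Step 3: A short list for $b\ge2r$.** Set

$$w=\min\{L,\lfloor b/2\rfloor\},\qquad n=\min\left\{s,\left\lfloor\frac b{r+w}\right\rfloor\right\}\ge1,\qquad p=\frac n{8s},\qquad\tau=\frac{\sqrt p}{2\varepsilon}.$$

Then $p_j:=\sin^2(\tau\theta_j^\star)\le p$ on $U$, and $p_j\ge p/8$ for heavy $j$. Reserve $n$ slots of $r+w$ seed bits each. Split the $L$-bit name of each $j$ into $\lceil L/w\rceil$ chunks $c_i(j)\in\mathbb F_2^w$.

In one *trial*, assign each $j$ an independent uniform slot and an independent uniform tag $\phi_j\in\mathbb F_2^r$. For chunk index $i$, let $h_j$ equal $(\phi_j,c_i(j))$ in the slot of $j$ and zero elsewhere. For each $i$, run the parity readout $N_0=\lceil C\log(4L)/p\rceil$ times.

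Call a slot's content *frequent* for $i$ if it occurs in at least $N_0p/32$ of those epochs. Suppose a slot and a tag have exactly one frequent chunk for every $i$. Then concatenate these chunks, and list the result if it names a member of $U$. A trial lists at most $32n/p=256s$ coordinates.

Fix a heavy $j$, and let $F_j$ be the part of $F$ assigned to its slot. Call an epoch *clean* if $F_j=\{j\}$. Call it *spurious* if $F_j\ne\{j\}$ but $\sum_{l\in F_j}\phi_l=\phi_j$. By Markov's inequality, each of the following holds with probability at least $3/4$ over the slots and tags.

- The sum of $p_l$ over the other coordinates in the slot, whose mean is at most $sp/n=1/8$, is at most $1/2$. An epoch is then clean with probability at least $p/16$.
- An epoch is spurious with probability at most $4\cdot2^{-r}\le p/64$. Here we use that the sum of tags over the nonempty set $F_j\triangle\{j\}$ is uniform.

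Suppose both hold. By Chernoff bounds, with probability at least $1/2$, every chunk index has at least $N_0p/32$ clean epochs and fewer than $N_0p/32$ spurious ones. In that case $j$ is listed.

Each trial thus lists $j$ with probability at least $1/4$. After $\mathcal O(\Lambda)$ trials, the combined list $J$ has size $\mathcal O(s\Lambda)$ and contains every heavy coordinate, except with probability $\delta'/2$.

**Step 4: Cost.** If $b<2L$, then $\lceil L/w\rceil\le6L/b$. If $b\ge2L$, then $w=L$ and $r+w\le12L$, so $n\ge\min\{s,b/(24L)\}$. In both cases,

$$\lceil L/w\rceil\sqrt{s/n}=\mathcal O(\Phi/s).$$

Step 3 therefore uses $\mathcal O(\Lambda^2\lceil L/w\rceil s/n)=\mathcal O(\Lambda^2\Phi)$ epochs, of total duration $\mathcal O(\Lambda^2\Phi/(s\varepsilon))$.

Finally, if $J$ is nonempty, apply Step 1 with groups of size at most $\nu=\lceil|J|/b\rceil$. This takes $\mathcal O(\Lambda^2(1+s/b))$ epochs of total duration $\mathcal O(\Lambda^{3/2}(1+\sqrt{s/b})/\varepsilon)$, which is within the stated bounds. □

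## B Proofs of the regret upper bounds

### B.1 Proof of Theorem 1

If $Q\le s$, then $R(Q)\le2s$. So assume $Q>s$, which gives $k_{\max}=\mathcal O(\log(2Q))$.

**Step 0: Good event.** By Lemmas 3 and 4 with $n=s$, a level uses at most $N=\mathcal O(\Lambda^2\Phi)$ epochs. After rescaling by $1/\gamma$, their total duration is $\mathcal O(\Lambda^3\Phi/(\gamma s\varepsilon))$.

Simulate each epoch with error $\eta=\delta'/N$, so that $\log(1/\eta)=\mathcal O(\Lambda)$, and couple the simulated outcomes to the ideal ones. Provided the subroutines' hypotheses hold, a level fails with probability at most $3\delta'$. The total failure probability is then at most $\delta$.

**Step 1: Invariant.** Let $u^\star$ maximize $u^\top\theta^\star$ over $\mathcal A'$. We claim that, absent an earlier failure, at the start of level $k$:

- $S\subseteq\operatorname{supp}\theta^\star$, the recorded signs are correct, and $|\theta_j^\star|\le2\varepsilon$ on $U$;
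- $\mathcal B_k$ is convex and compact, contains $u^\star$, and satisfies $(u^\star-u)^\top\theta^\star\le16s\varepsilon$ for all $u\in\mathcal B_k$.

Bounded rewards imply $\gamma\|\theta^\star\|_1\le1$, which gives the claim for $k=1$.

After DETECT, $|\theta_j^\star|\le\varepsilon$ on $U$, so $\|\theta_U^\star\|_1\le s\varepsilon$. For $v\in(\mathcal B_k-\mathcal B_k)/2$ we have $\|v\|_\infty\le1$, and hence $|v_S^\top\theta^\star|\le8s\varepsilon+s\varepsilon=9\alpha$. Lemma 3 therefore applies. For $u,u'\in\mathcal B_k$,

$$|(u-u')^\top(\hat\theta-\theta^\star)|\le2\alpha+2\|\theta_U^\star\|_1\le4s\varepsilon.$$

Thus $u^\star$ survives elimination, and every survivor has value within $8s\varepsilon$ of it. This proves the claim for level $k+1$.

**Step 2: Summation.** Every menu entry has the form $u+\gamma(\sigma+v)$ with $u\in\mathcal B_k$ and $v\in[-1,1]^U$. It is feasible, and its gap is at most

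$$16s\varepsilon+2\gamma\|\theta_U^\star\|_1\le20s\varepsilon.$$

Every gap is also at most $2$. By Lemma 1, the regret of a level is at most

$$20s\varepsilon\cdot\mathcal O\left(\frac{\Lambda^3\Phi}{\gamma s\varepsilon}\right)+2\cdot\mathcal O(N\Lambda)=\mathcal O(\Lambda^3\Phi/\gamma).$$

Queries after the last level contribute $\mathcal O(1/\gamma)$ in total. Summing over the levels proves the theorem. □

### B.2 Proof of Theorem 2

Take $s=d$ in the definitions of $k_{\max}$ and $\delta'$. As before, assume $Q>d$. At level $k$, put $\varepsilon=2^{-k}$. We maintain a compact set $\mathcal A_k\subseteq\mathcal A$ that contains an optimal action and has all gaps at most $4\varepsilon$. Initially $\mathcal A_1=\mathcal A$.

Run ESTIMATE with $K=(\operatorname{conv}\mathcal A_k-\operatorname{conv}\mathcal A_k)/2$ and $\alpha=\varepsilon/2$. Its hypothesis holds because $\|\theta^\star\|_*\le2\varepsilon$. All differences of mean rewards in $\mathcal A_k$ are then estimated within $\varepsilon$. Retain the actions whose estimated gap is at most $\varepsilon$. This preserves the invariant, and it preserves convexity when $\mathcal A$ is convex. In the nonconvex case, use the second part of Lemma 1, which leaves at least $b/2$ bits for ESTIMATE.

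Simulate epochs as in B.1. A level has $\mathcal O(d\Lambda^2)$ epochs, each with $\mathcal O(\Lambda)$ overhead queries. Its total duration is $\mathcal O((d+d^{3/2}b^{-1/2})\Lambda^3/\varepsilon)$. Multiplying by the gap bound $4\varepsilon\le2$ and summing over levels gives the stated regret. Playing any surviving action afterwards adds $\mathcal O(1)$. □

### B.3 Proof of Corollary 1

Choose a uniformly random map $f:[d]\to[d']$ with $d'=\lceil s^2/\delta\rceil$. Play only actions of the form $x_j=x'_{f(j)}$ with $x'\in[-1,1]^{d'}$. This is an $s$-sparse problem in dimension $d'$. With probability at least $1-\delta/2$, the map $f$ is injective on the support, and the optimal value is unchanged. Apply Theorem 1 with $\gamma=1$, failure probability $\delta/2$ and $L=\mathcal O(\Lambda_0)$.

For the lower bound, apply Theorem 3 with $d=s$ and add coordinates on which the oracles do not depend. □

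## C Proof of the lower bound

### C.1 The hard instances

Fix $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Let $\mathcal B$ consist of the vectors with $\ell_1$ norm at most $1$ on each block and zero entries elsewhere. Set

$$\mathcal A=(1-\gamma)\mathcal B+[-\gamma,\gamma]^d.$$

Let $V_1,\dots,V_s$ be independent, with $V_i$ uniform on the $m$ signed basis vectors of block $i$. For a small constant $c_0$, put

$$\theta^\star=a\sum_iV_i,\qquad a=\frac{c_0\Gamma}{sQ}.$$

The optimal mean reward is $sa\le c_0$. The oracle is the one-qubit rotation

$$O_x=\exp\left(-i\left(\tfrac\pi4+\tfrac12\arcsin(x^\top\theta^\star)\right)Y\right).$$

With reward $-1$ on $|0\rangle$ and $+1$ on $|1\rangle$, its mean is $x^\top\theta^\star$.

We first analyze the *linearized* oracle, in which $\arcsin\mu$ is replaced by $\mu$. Each query changes by at most $(sa)^3$ in operator norm. At all times, the learner's state therefore changes in trace distance by at most

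$$Q(sa)^3=c_0^3\Gamma^3/Q^2\le c_0^3. \tag{3}$$

Condition on the learner's private randomness. Its whole system $\mathsf W$ then consists of a finite classical record $\mathsf M$, a query register $\mathsf A$, and a workspace. The query register holds the seed, the control and the reward qubit, so $\dim\mathsf A=2^{b+2}$. Give it the computational basis on the seed and control, and the $Y$ eigenbasis on the reward qubit.

Up to a fixed unitary, a linearized query is $\exp(-i\sum_iH_{V_i})$. Each $H_{V_i}$ is diagonal on $\mathsf{MA}$, acts trivially on the workspace, and has norm at most $a$. All states below are block diagonal in $\mathsf M$.

### C.2 Coherence limits the rate of learning

Write $\mathsf S$ for von Neumann entropy and $\mathcal D$ for dephasing of $\mathsf A$. Define the relative entropy of coherence [cf. Baumgratz et al., 2014] by

$$\mathcal C(\rho)=\mathsf S(\mathcal D\rho)-\mathsf S(\rho).$$

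This is the relative entropy of $\rho$ with respect to $\mathcal D\rho$. The pinching inequality $\rho\le2^{b+2}\mathcal D\rho$ gives

$$0\le\mathcal C(\rho)\le(b+2)\log2. \tag{4}$$

We use the Alicki–Fannes–Winter inequality [Alicki and Fannes, 2004; Winter, 2016]. If two states on $XX'$ have trace distance at most $\epsilon\le1$, their conditional entropies $\mathsf S(X|X')$ differ by at most

$$2\epsilon\log\dim X+(1+\epsilon)h_2\left(\frac{\epsilon}{1+\epsilon}\right)=\mathcal O\left(\epsilon\log\frac{2\dim X}\epsilon\right), \tag{5}$$

where $h_2$ is the binary entropy.

The next lemma is in the spirit of bounds on entangling rates [Van Acoleyen et al., 2013]. Its dependence on the coherence term $\beta$ is what lets us sum over blocks.

**Lemma 5.** *Let $\rho_1,\dots,\rho_m$ be positive definite states, and let $H_1,\dots,H_m$ be Hamiltonians as above. With $j$ uniform on $[m]$, put*

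$$\rho_j(t)=e^{-itH_j}\rho_je^{itH_j},\qquad f(t)=\mathsf S(\mathbb E\rho_j(t)),\qquad\beta=\mathbb E\,\mathcal C(\rho_j)-\mathcal C(\mathbb E\rho_j).$$

*Then $0\le\beta\le\log m$. Moreover, with $D=\min\{m,2^{b+2}\}$, for every $\lambda\in(0,1]$,*

$$f'(0)\le a\left(\frac\beta\lambda+C\lambda\log\frac{2D}\lambda\right).$$

*Proof.* **Step 1: A global lower bound on $f$.** Let $\chi(t)=f(t)-\mathbb E\,\mathsf S(\rho_j)$ be the Holevo information of the ensemble $(\rho_j(t))$. Let $\chi_{\mathcal D}$ be that of $(\mathcal D\rho_j)$. Then $\beta=\chi(0)-\chi_{\mathcal D}$, which lies in $[0,\log m]$ by data processing.

Since $\mathcal D\rho_j(t)=\mathcal D\rho_j$, data processing also gives $\chi(t)\ge\chi_{\mathcal D}$. Hence

$$f(t)\ge f(0)-\beta\qquad\text{for all real }t. \tag{6}$$

**Step 2: Second differences.** Fix $t$, and fix $h>0$ with $v:=ah\le1/2$. Write $\sigma_j=\rho_j(t)$ and

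$$\sigma_j'=\tfrac12\big(\rho_j(t+h)+\rho_j(t-h)\big)=\cos(hH_j)\,\sigma_j\cos(hH_j)+\sin(hH_j)\,\sigma_j\sin(hH_j).$$

We have $\|I-\cos(hH_j)\|\le v^2/2$ and $\|\sin(hH_j)\|\le v$. The trace distance between $\sigma_j'$ and $\sigma_j$ is therefore at most $v^2$. By concavity of entropy,

$$f(t+h)-2f(t)+f(t-h)\le2\big[\mathsf S(\mathbb E\sigma_j')-\mathsf S(\mathbb E\sigma_j)\big].$$

We bound the bracket in two ways.

First, $\mathcal D\sigma_j'=\mathcal D\sigma_j$, so the two average states agree after tracing out $\mathsf A$. Inequality (5) with $X=\mathsf A$ bounds the bracket by $\mathcal O(v^2\log(2^{b+3}/v))$.

Second, take $X$ to be the classical label $j$. By (5), the Holevo informations of $(\sigma_j')$ and $(\sigma_j)$ differ by $\mathcal O(v^2\log(2m/v))$. The channel taking $\sigma_j$ to $\sigma_j'$ has a one-qubit environment, with weight at most $v^2\le1/4$ on its second basis state. The Araki–Lieb inequality thus gives $\mathsf S(\sigma_j')\le\mathsf S(\sigma_j)+h_2(v^2)$. Adding these two estimates bounds the bracket by $\mathcal O(v^2\log(2m/v))$.

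Taking the better bound,

$$f(t+h)-2f(t)+f(t-h)\le Cv^2\log(2D/v). \tag{7}$$

**Step 3: Dyadic summation.** Put $q(h)=(f(0)-f(-h))/h$. By (7) at $t=-h$,

$$q(h)-q(2h)=\frac{f(0)-2f(-h)+f(-2h)}{2h}\le Cav\log(2D/v).$$

Sum this over $h=2^{-k}\lambda/a$ for $k\ge1$. Positive definiteness makes $f$ smooth, so $q(h)\to f'(0)$ as $h\to0$. We obtain

$$f'(0)\le q(\lambda/a)+Ca\lambda\log(2D/\lambda).$$

By (6), $q(\lambda/a)\le a\beta/\lambda$. □

### C.3 Proof of Theorem 3

**Step 1: A potential.** Let $P_k$ be a uniformly random $k$-element subset of $[s]$. Define

$$\Psi=\sum_{k=0}^{s-1}\mathbb E_{P_k}\,I(V;\mathsf W\mid V_{P_k}).$$

Conditioning on a random set of coordinates is the pinning device of Montanari [2008] and Raghavendra and Tan [2012]. Initially $\Psi=0$. By data processing, operations independent of $V$ cannot increase it.

**Step 2: The effect of one query.** View the query as evolution under $\sum_iH_{V_i}$ for unit time. We may assume that all states are positive definite. To justify this, mix in a small multiple of the maximally mixed state, which the evolution fixes, and remove it by continuity after integrating.

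Let $\rho_{v_P}$ be the state conditional on $V_P=v_P$. Unitary evolution preserves the entropy of each fully conditioned state. Hence

$$\frac{d}{dt}I(V;\mathsf W\mid V_P=v_P)=\frac d{dt}\mathsf S(\rho_{v_P})=\sum_{l\notin P}\mathbb E_{V_l}\operatorname{tr}\big(i[H_{V_l},\rho_{v_P,V_l}]\log\rho_{v_P}\big).$$

Terms with $l\in P$ vanish because $\rho_{v_P}$ commutes with its logarithm. Each remaining term is the derivative $f'(0)$ of Lemma 5 for the ensemble $(\rho_{v_P,v_l})_{v_l}$.

Put $\mu_k=\mathbb E\,\mathcal C(\rho_{V_{P_k}})$. Averaged over $P_k$, over $V_{P_k}$ and over a uniform $l\notin P_k$, the quantity $\beta$ for this ensemble equals $\mu_{k+1}-\mu_k$. These differences telescope. By (4) and the bound $\beta\le\log m$,

$$\sum_{k=0}^{s-1}(\mu_{k+1}-\mu_k)\le B:=\min\{3b,\ s\log m\}.$$

Each difference is nonnegative and $s-k\le s$. So for every $\lambda\in(0,1]$,

$$\frac{d\Psi}{dt}\le sa\left(\frac B\lambda+Cs\lambda\log\frac{2D}\lambda\right).$$

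Taking $\lambda=1$ gives the bound $Cas^2\log m$.

If $b<s\log m$, we may also take $\lambda=\sqrt{b/(s\omega)}\le1$. Then $\log(2D/\lambda)=\mathcal O(\omega)$, which gives the bound $Cas^{3/2}\sqrt{b\omega}$. If $b\ge s\log m$, then $\omega\ge\log m$, and this second bound follows from the first. In all cases,

$$\frac{d\Psi}{dt}\le Ca\min\big\{s^2\log m,\ s^{3/2}\sqrt{b\omega}\big\}\le\frac{Cas^3\log m}\Gamma.$$

By the choice of $a$, we have $\Psi\le Cc_0s^2\log m$ throughout the $Q$ queries.

**Step 3: Information about single blocks.** The chain rule and the independence of the $V_i$ give $I(V;\mathsf W\mid V_P)\ge\sum_{i\notin P}I(V_i;\mathsf W)$. Therefore $\Psi\ge\frac s2\sum_iI(V_i;\mathsf W)$. For small enough $c_0$, at all times

$$\sum_iI(V_i;\mathsf W)\le\frac s4\log m. \tag{8}$$

**Step 4: Regret.** Fix a query. Let $X$ be the menu entry obtained by measuring the seed just before it, in an otherwise undisturbed run. Fix a decomposition $X=(1-\gamma)X'+\gamma X''$ with $X'\in\mathcal B$ and $X''\in[-1,1]^d$.

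For fixed $x\in\mathcal B$, the quantity $\mathbb E\,m^{x^\top V_i}$ is convex in $x$, so it is largest when block $i$ of $x$ is a signed basis vector. Thus

$$\mathbb E\,m^{x^\top V_i}\le\frac{m+m^{-1}+m-2}{m}=1+\left(1-\frac1m\right)^2\le\sqrt m$$

for every even $m\ge2$. The Donsker–Varadhan inequality and data processing now give

$$\mathbb E[X'^\top V_i]\le\frac12+\frac{I(V_i;\mathsf W)}{\log m}.$$

Using $X''^\top V_i\le1$, $\gamma\le1/2$ and (8),

$$\mathbb E\,\mathrm{Gap}(X)\ge a(1-\gamma)\sum_i\big(1-\mathbb E[X'^\top V_i]\big)\ge\frac{sa}8.$$

All gaps lie in $[0,2sa]$. By (3), passing from the linearized oracle to the true one lowers this expectation by at most $2sa\,c_0^3$. For small $c_0$, it remains at least $sa/10$.

Sum over queries and average over the private randomness. This gives $\mathbb ER(Q)\ge c_0\Gamma/10$, while $R(Q)\le2c_0\Gamma$ always. Hence

$$\mathbb P\big(R(Q)\ge c_0\Gamma/20\big)\ge1/40$$

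under the prior, and therefore for at least one instance. □
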